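# Conservativity of Rzk over Simplicial Type Theory, with and without Extensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proof assistant Rzk implements a variant, dRzk, of Riehl and Shulman's simplicial type theory (RSTT). The variant allows a definitional boundary on any type and has coercion-free subtyping. Kudasov, Sim, and Ahrens gave a conservativity theorem for a fragment of dRzk and conjectured that it extends to all derivations.

We settle this conjecture for their universe-free calculi. If both calculi have function extensionality and relative function extensionality, as Riehl and Shulman assume, then dRzk is conservative over RSTT for *all* derivations. The proof is semantic and uses inaccessible cardinals.

Without the two axioms the conjecture is false, and our counterexample shows that the earlier theorem needs a further condition on the motives of path induction. We also prove an axiom-free conservativity theorem that constrains only identity types and motives.

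## 1 Introduction

In this paper, we compare dRzk, the declarative type theory of the proof assistant Rzk [Kudasov et al. 2026], with the simplicial type theory RSTT of Riehl and Shulman [2017]. The question is whether dRzk is *conservative*: if it inhabits the translation of an RSTT type, does RSTT inhabit that type? For the calculi without universes, the answer depends on extensionality.

| Axioms on both sides | dRzk derivations allowed | Conservative? |
|---|---|---|
| function extensionality and its relative form | all | yes (Theorem 3.1) |
| none | those with identity types and motives in RSTT form | yes (Theorem 3.3) |
| none | all | no (Theorem 3.4) |

### 1.1 Background on Extension Types and Restrictions

An *extension type* $\langle \prod_{t:I\mid\psi}A \mid \phi\mapsto a\rangle$ of RSTT consists of the sections of $A$ over a shape $\psi$ that are definitionally $a$ on a subshape $\phi$. The formulas (*topes*) $\phi$ and $\psi$ mention only the bound point $t$.

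In dRzk this former is split into a function type over a shape and a *restriction* $A[\phi\mapsto a]$. A restriction may occur anywhere, and its tope may mention any point in scope. Restrictions that do not come from extension types are called *free-standing*.

Kudasov et al. [2026, §5.2] state conservativity for derivations with *ext-style hypotheses*. In these, no variable has a type containing a free-standing restriction, and concluded types contain such restrictions only along their codomains. Their back-translation erases these restrictions. They conjecture that the conditions can be dropped.

### 1.2 This Paper: Conservativity for All Derivations

The obstruction turns out to be path induction. Eliminating into a restriction changes a term on part of the ambient cube, which is a homotopy extension property. We give an example in §2 and prove in §6 that axiom-free RSTT cannot derive it.

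After stating the theorems in §3, we interpret dRzk in toposes in §4. This handles subtyping and arbitrary hypotheses without any normalisation theorem, and gives the axiom-free result. In §5 we build, from the syntax of RSTT with extensionality, a topos in which *every* dRzk type supports path induction. A gluing argument then recovers RSTT terms from its elements.

## 2 Path Induction into a Restriction

In this section, we give the example that separates the two calculi. Its parameters are a cube $I$ and a type family $X(t)$ over $t:I$. Write $F(s,t)$ for $X(s)\to X(t)$. The RSTT type

$$
\mathsf{Str} := \prod_{c\,:\,\prod_{(s,t):I\times I}F(s,t)} \Big(\prod_{t:I} c(t,t)=\mathrm{id}\Big) \to \Big\langle \prod_{(s,t):I\times I}F(s,t) \;\Big|\; s\equiv t\mapsto \mathrm{id}\Big\rangle
$$

says that a coercion that is propositionally the identity on the diagonal can be replaced by one that is definitionally so.

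**Example 2.1 (Strictifying a coercion).** Assume $c$, a witness $p$ of the hypothesis, and points $s,t$. For $g:F(t,t)$ and $q:c(t,t)=g$, put

$$C(g,q) := F(s,t)\,[\,s\equiv t\mapsto g\,].$$

This is a dRzk type, because $F(s,t)\equiv F(t,t)$ under $s\equiv t$. Under the same tope $c(s,t)\equiv c(t,t)$, so $c(s,t):C(c(t,t),\mathsf{refl})$. Hence

$$\lambda c.\,\lambda p.\,\lambda (s,t).\ \mathsf J\big(F(t,t),\,c(t,t),\,C,\,c(s,t),\,\mathrm{id},\,p(t)\big)$$

inhabits the translation of $\mathsf{Str}$.

No variable here has a free-standing restriction in its type, and such restrictions occur only at the root of concluded types. So the derivation has ext-style hypotheses.

## 3 The Two Calculi and the Conservativity Theorems

In this section, we fix the calculi (§3.1) and state our results (§3.2).

### 3.1 Review of RSTT and dRzk

We follow Kudasov et al. [2026, §§3–4 and Appendix G]. A context $\Xi\mid\Phi\mid\Gamma$ lists points of cubes, assumed topes, and typed variables. We often abbreviate it to $\Gamma$, and call $\Xi\mid\Phi$ its *shape*.

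Everything is relative to a finite *parameter context* $\mathcal M$. It declares abstract cubes, abstract topes, entailments between them, type families, and terms. Cubes are finite products of abstract cubes and the interval $\mathbb 2$. Topes are built with $\top,\bot,\wedge,\vee$ from equality, the order on $\mathbb 2$, and the abstract topes.

**Shared rules.** Both calculi have $1$, $\Sigma$, and $\Pi$ with $\beta$ and $\eta$. They have identity types, with an eliminator $\mathsf J$ that computes on $\mathsf{refl}$. They have the tope eliminators $\mathsf{rec}_\vee$ and $\mathsf{rec}_\bot$ for terms and for types. There are no universes.

Abstractions, applications, pairs, and $\mathsf{refl}$ need no annotations, whereas $\mathsf J$ records its motive and the *carrier* $A$ of the type $a=_Ab$. We count weakening, substitution, and congruence among the rules, and every rule presupposes that its types are well formed. Congruence compares topes up to equivalence under $\Phi$.

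**RSTT** adds extension types for *closed pairs*: topes $\phi\vdash\psi$ that mention only the bound point.

**dRzk** instead adds function types $\prod_{t:I\mid\psi}B$, with $\beta$ and $\eta$, and restrictions $A[\phi\mapsto a]$, both for arbitrary topes. A term of $A$ that equals $a$ under $\phi$ has type $A[\phi\mapsto a]$, and a term of that type equals $a$ under $\phi$. Moreover $A[\bot\mapsto\mathsf{rec}_\bot]\equiv A$.

Subsumption leaves terms unchanged. Subtyping is generated by the following rules, with entailments read under $\Phi$:

- conversion, transitivity, and case splits on an entailed disjunction;
- covariance of $\Sigma$, and contravariance of $\Pi$ in its domain and covariance in its codomain;
- $\prod_{t:I\mid\psi}B<:\prod_{t:I\mid\phi}D$ if $\phi\vdash\psi$, and $B<:D$ under $\phi$;
- $A[\phi\mapsto a]<:A$ and $A<:A[\bot\mapsto\mathsf{rec}_\bot]$;
- $A[\phi\mapsto a]<:B[\psi\mapsto b]$ if $A<:B$, $\psi\vdash\phi$, and $a\equiv b:A$ under $\psi$.

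A further rule compares the sorts of tope-family parameters. These sorts are not types, so the rule plays no role here.

The translation $\tau$ replaces each extension type by $\prod_{t:I\mid\psi}(A[\phi\mapsto a])$. It takes RSTT derivations to dRzk derivations [Kudasov et al. 2026, §5.1].

**Extensionality.** The calculi $\mathrm{RSTT}^+$ and $\mathrm{dRzk}^+$ add two axiom schemes:

1. If each $B(x)$ is contractible, then so is $\prod_{x:A}B(x)$.
2. If each $A(t)$ is contractible, then so is $\langle\prod_{t:I\mid\psi}A\mid\phi\mapsto a\rangle$.

These are function extensionality and relative function extensionality [Riehl and Shulman 2017, Axiom 4.6]. We treat them as term formers that record their type arguments. In $\mathrm{dRzk}^+$ they apply to all types and topes, with extension types read through $\tau$.

### 3.2 Conservativity of dRzk over RSTT

Our metatheory is ZFC with arbitrarily large inaccessible cardinals. The inaccessibles are used only for the first theorem.

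**Theorem 3.1 (Full conservativity).** *Let $\Gamma\vdash T$ be a type of $\mathrm{RSTT}^+$ over any parameter context. If $\mathrm{dRzk}^+$ derives $\tau\Gamma\vdash M:\tau T$, then $\mathrm{RSTT}^+$ derives $\Gamma\vdash M':T$ for some $M'$.*

**Definition 3.2 (Tame derivations).** A dRzk type is in *RSTT form* if it is built from parameters, the shared formers, and the formers $\prod_{t:I\mid\psi}A$ and $\prod_{t:I\mid\psi}(A[\phi\mapsto a])$ for closed pairs. The terms inside it are arbitrary. A derivation is *tame* if all its carriers and motives are in RSTT form, as are its instances of the schemes, if any.

**Theorem 3.3 (Conservativity without axioms).** *Let $\Gamma\vdash T$ be a type of RSTT. If dRzk has a tame derivation of $\tau\Gamma\vdash M:\tau T$, then RSTT inhabits $T$ in $\Gamma$. If it has a tame derivation of $\tau a\equiv\tau b:\tau T$ for RSTT terms $a,b:T$, then RSTT derives $a\equiv b:T$.*

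Here hypotheses, binders, and components of $\Sigma$-types may all carry free-standing restrictions.

**Theorem 3.4 (Failure without axioms).** *The type $\mathsf{Str}$ is not inhabited in RSTT, although dRzk inhabits its translation by a derivation with ext-style hypotheses.*

This refutes the conjecture in its axiom-free form, and shows that the condition on motives in Theorem 3.3 cannot be dropped. It also shows that the theorem of Kudasov et al. needs such a condition. Their proof sketch [2026, Appendix E] propagates boundary equations through abstraction and application, but does not treat $\mathsf J$.

## 4 Interpreting Declarative Rzk

A dRzk term may have many types, and a judgement may have many derivations. In this section, we give an interpretation that does not depend on the derivation.

### 4.1 Models and Universes

A *model* of RSTT assigns to each shape a contextual category with families, strictly functorially in substitutions of points. It carries the type formers of RSTT and an interpretation of the parameters. Its types and terms glue uniquely along entailed disjunctions, including the empty one. A model of $\mathrm{RSTT}^+$ also carries the two schemes. Syntax modulo definitional equality is a model $\mathsf{Syn}$.

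Let $\mathcal S$ be a Grothendieck topos in which cubes are interpreted as objects and topes as subobjects, soundly for the tope logic. We use its internal language. A *universe* is a family $\mathrm{El}$ over an object $U$, with the following structure.

- There are operations $1,\Sigma,\Pi$ that decode, up to given isomorphisms, to those of $\mathcal S$. There are also identity types with $\mathsf{refl}$, $\mathsf J$, and the computation rule.
- Some pairs $\phi\subseteq\psi\subseteq I$, including the closed pairs, are *admissible*. For these, an operation $\mathrm{Ext}$ decodes to the set of sections over $\psi$ that extend a given section over $\phi$.
- Some propositions, including $\bot$, are *admissible*. For these, an operation $\mathrm{Res}(A,\phi,a)$ decodes to $\{x\in\mathrm{El}\,A\mid\phi\Rightarrow x=a\}$. For $\phi=\bot$, both it and its decoding isomorphism are identities.

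Parameters and schemes are interpreted by further operations. A universe gives a model whose types are maps into $U$.

Conversely, a model gives a universe $\mathrm{Tm}\to\mathrm{Ty}$ in sheaves on its contexts, with the entailed disjunctions as covers. This is the natural-model presentation [Awodey 2018]; gluing says that $\mathrm{Ty}$ and $\mathrm{Tm}$ are sheaves. Here the admissible pairs are those locally equal to closed pairs, and the only admissible proposition is $\bot$.

### 4.2 Codes and Consistency

Fix a universe. A *code* $\mathbf A$ is a triple $(H,\phi,a)$ of a *head* $H$, any proposition $\phi$, and a partial element $a:\phi\to\mathrm{El}\,H$. It decodes to $\{x\in\mathrm{El}\,H\mid\phi\Rightarrow x=a\}$. We identify $H$ with the code $(H,\bot)$. The heads are:

- the *base heads* $\mathsf{par}(A)$ and $\mathsf{id}(A,a,b)$, for $A\in U$, which decode to $\mathrm{El}\,A$ and $\mathrm{El}(a=_Ab)$;
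- $1$, $\Sigma(\mathbf A,\mathbf B)$, and $\Pi(\mathbf A,\mathbf B)$, for a family of codes $\mathbf B$ over $\mathrm{El}\,\mathbf A$;
- $\Pi_I(\psi,\mathbf B)$, for any $\psi\subseteq I$ and any family of codes $\mathbf B$ over $\psi$.

The last two groups decode to sums and products in $\mathcal S$. Codes are constructed by induction on their finite depth. To restrict $(H,\phi,a)$ by $\phi'\mapsto a'$ is to form $(H,\phi\vee\phi',a\cup a')$, so restriction by $\bot$ does nothing.

Some heads and codes are *supported*. These have a representative $\mathrm{rep}\in U$ with canonically isomorphic decoding.

- Base heads and $1$ are supported. So are $\Sigma$ and $\Pi$ of supported codes.
- The head $\Pi_I(\psi,t\mapsto(H_t,\phi_t,a_t))$ is supported, using $\mathrm{Ext}$, if every $H_t$ is supported and $\{t\in\psi\mid\phi_t\}\subseteq\psi$ is admissible.
- The code $(H,\phi,a)$ is supported, using $\mathrm{Res}$, if $H$ is supported and $\phi$ is admissible.

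A *value* is a code together with an element of its decoding.

**Definition 4.1 (Consistency).** The symmetric relation $\approx$ on values ignores restrictions and is defined by recursion on heads.

- At base heads, $a\approx a'$ if equality of the heads implies $a=a'$.
- Pairs are consistent if their components are.
- At $\Pi$, $f\approx f'$ if $a\approx a'$ implies $fa\approx f'a'$.
- At $\Pi_I$ with the same cube, $f\approx f'$ if $ft\approx f't$ for all $t$ in both domains.
- In all other cases, the values are consistent.

By induction on heads,

$$\text{two values with the same head are consistent if and only if their elements are equal.}\tag{1}$$

Write $m\sqsupseteq m'$ if every value consistent with $m$ is consistent with $m'$. This is a preorder, and it implies $m\approx m'$. If $m\sqsupseteq m'$ and $m\sqsupseteq m''$, then $m'\approx m''$. So by (1), there is at most one such $m'$ with a given code.

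Write $\mathbf A\le\mathbf B$ if each value $m$ with code $\mathbf A$ has such an $m'$ with code $\mathbf B$. We call $m'$ the *coercion* of $m$.

### 4.3 Evaluation and Soundness

An *environment* assigns points to cube variables and values to term variables. Two environments are consistent if they have the same points and consistent values.

Relative to an environment, we define relations $A\Downarrow\mathbf A$ and $M\Downarrow m$ by recursion on raw syntax.

1. A variable evaluates to its value.
2. The formers $1$, $\Sigma$, $\Pi$, shape functions, and restrictions evaluate to the corresponding codes. Bodies are evaluated at every element of the domain. A boundary is evaluated, with the code of its type, wherever its tope holds.
3. We have $\lambda x.b\Downarrow(\Pi(\mathbf A,\mathbf B),f)$ for *any* $\mathbf A,\mathbf B,f$ such that $b\Downarrow(\mathbf Ba,fa)$ under $x\mapsto(\mathbf A,a)$ for all $a$. If $M\Downarrow(\Pi(\mathbf A,\mathbf B),f)$ and $N\Downarrow(\mathbf A,a)$, then $MN\Downarrow(\mathbf Ba,fa)$. Shape abstraction and application, pairs, projections, and the element of $1$ are analogous.
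4. If $A$ evaluates to a supported code $\mathbf A$, and $a,b$ evaluate with that code, then $a=_Ab$ evaluates to $\mathsf{id}(\mathrm{rep}\,\mathbf A,a,b)$. The term $\mathsf{refl}$ evaluates to reflexivity with any code $\mathsf{id}(A,a,a)$.
5. A $\mathsf J$-term is evaluated by the operation of the universe, with the code given by its motive. Its carrier and motive must evaluate to supported codes, and its other arguments must evaluate with the codes these prescribe. Parameters and schemes are evaluated likewise, with the codes prescribed by their declarations.
6. The expression $\mathsf{rec}_\vee(\phi\mapsto E,\psi\mapsto E')$ evaluates to $e$ if $\phi\vee\psi$ holds, $\phi$ implies $E\Downarrow e$, and $\psi$ implies $E'\Downarrow e$. There is no clause for $\mathsf{rec}_\bot$.

At each step we close the values of a term under $\sqsupseteq$.

**Lemma 4.2.**

1. *In consistent environments, any two codes of a raw type are equal, and any two values of a raw term are consistent.*
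2. *If $N\Downarrow n$, and $E\Downarrow e$ under $x\mapsto n$, then $E[N/x]\Downarrow e$. The same holds for substitution of points.*

*Proof.* For the first part, use induction on the number of parameters, and then on the expression. Closing under $\sqsupseteq$ preserves consistency.

For abstraction, consistent arguments give consistent environments, so the hypothesis for the body is exactly Definition 4.1. Applications, pairs, and projections follow directly from that definition. Two reflexivities with equal base heads are equal. For $\mathsf{rec}_\vee$, one of the topes holds, and both evaluations must agree with its branch.

For a type former, $\mathsf J$, a parameter, or a scheme, go through the arguments from left to right. Type arguments have equal codes by induction. Term arguments then have equal prescribed codes and consistent values, so they are equal by (1). Hence the results are equal.

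The second part is an induction on $E$, using that evaluation depends only on free variables. ∎

An environment *satisfies* a context if its points satisfy the topes and each variable carries the code of its declared type.

**Proposition 4.3 (Soundness).** *Consider a dRzk derivation whose carriers and motives can evaluate only to supported codes, and whose scheme instances the universe interprets. In every environment satisfying its context:*

- *a well-formed type has a code, and a term of that type has a value with that code;*
- *definitionally equal types have the same code, and definitionally equal terms have the same value with the code of their type;*
- *$A<:B$ implies $\mathbf A\le\mathbf B$.*

The proof is in Appendix A. The codes and values are unique by Lemma 4.2, so they define morphisms of $\mathcal S$. By induction, a type in RSTT form evaluates only to supported codes with $\phi=\bot$. Thus the proposition applies to every tame derivation.

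**Corollary 4.4 (Initiality).** *$\mathsf{Syn}$ is the initial model, for RSTT and for $\mathrm{RSTT}^+$.*

*Proof.* Translations of RSTT derivations are tame. Interpret them in the universe associated with a model, and apply $\mathrm{rep}$. By induction on a context, the environments satisfying it form the sheaf associated with the corresponding context of the model. So we obtain types and terms of the model.

This assignment preserves substitution by Lemma 4.2, and preserves the formers by the definitions of evaluation and $\mathrm{rep}$. Uniqueness follows by induction on derivations. ∎

*Proof of Theorem 3.3.* Use the universe associated with $\mathsf{Syn}$. By Corollary 4.4, translated contexts, types, and terms are interpreted as the originals. Proposition 4.3 therefore turns a tame inhabitant of $\tau T$ into a term of $T$, and a tame equation into an equality in $\mathsf{Syn}$. ∎

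## 5 From dRzk⁺ to RSTT⁺: Spaces of Terms, Gluing, and Conservativity

In this section, $\mathsf{Syn}$ is the syntax of $\mathrm{RSTT}^+$. We embed it in a topos (§5.1), construct a universe there that supports every dRzk type (§5.2), and compare the two interpretations of RSTT types (§5.3).

### 5.1 Spaces of Terms

Let $\mathcal T$ be the category of closed types and closed functions, modulo definitional equality. A *display* is a map isomorphic to a projection $\sum_{x:X}B\to X$. It is *trivial* if $B(x)$ is provably contractible.

**Lemma 5.1.** *There is a functor $G:\mathcal T\to\mathsf{sSet}$ with these properties.*

1. *It preserves the terminal object and pullbacks of displays.*
2. *It sends displays to Kan fibrations, and trivial displays to trivial Kan fibrations.*
3. *The vertices of $G(X)$ are the closed terms of $X$.*
4. *Each $G_n$ is a filtered colimit of functors $\mathcal T(K_i,-)$.*

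The proof is in Appendix B.

For a type $A$ in a context $\Theta$, let $\prod_\Theta A$ be the closed type that abstracts over the shape and all variables. Put $\mathrm{Sec}(\Theta,A)=G(\prod_\Theta A)$. Write $\Theta|\phi$ for $\Theta$ with a further tope assumed. The map

$$\mathrm{Sec}(\Theta,A)\to\mathrm{Sec}(\Theta|\phi,A)\tag{2}$$

is a Kan fibration, since it comes from a display: $\prod_\psi B\cong\sum_{a:\prod_\phi B}\langle\prod_\psi B\mid\phi\mapsto a\rangle$.

Substitutions $\Theta\to\Gamma$ over a given map $f$ of shapes are the closed terms of a type $[\Theta,\Gamma]_f$, built from $\prod_\Theta$ and $\Sigma$. Composition is given by closed terms and is associative and unital by $\beta\eta$. Since $G$ preserves products, contexts form a simplicial category with mapping spaces $\coprod_fG[\Theta,\Gamma]_f$.

The topes over a cube context form a distributive lattice. It is finite, because there are finitely many atomic topes up to equivalence. Call a context *prime* if its tope is join-irreducible, which excludes $\bot$. A prime tope entails a disjunction only if it entails a disjunct.

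Let $\mathcal E$ be the category of simplicially enriched presheaves on the prime contexts, and let $Y\Gamma$ be the presheaf of mapping spaces into $\Gamma$. The category $\mathcal E$ is a presheaf topos, with representables $\Delta^n\times Y\Theta$ for prime $\Theta$.

Call a map, or family, in $\mathcal E$ *Kan* if it is levelwise a Kan fibration. Call it *acyclic* if it is levelwise a trivial Kan fibration. A Kan family is acyclic exactly when its fibres over vertices are contractible. Both properties are detected over representables, so they are propositions of the internal language.

**Lemma 5.2.**

1. *The map $Y(\Gamma.A)\to Y\Gamma$ is Kan and is stable under substitution. Its fibre over a vertex $\sigma:\Theta\to\Gamma$ is $\mathrm{Sec}(\Theta,A[\sigma])$. We call this family $YA$.*
2. *$Y$ interprets the cube and tope layers by levelwise discrete objects, and sends reindexing along maps of shapes to pullback.*
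3. *For every $\Theta$, the space of sections of $YA$ over $Y\Theta$ is isomorphic to $\mathrm{Sec}(\Theta,A)$.*
4. *All $YA$ are pullbacks of one Kan family, along maps strictly natural in $\Gamma$.*

*Proof.* Part 1 follows from Lemma 5.1 and $[\Theta,\Gamma.A]_f\cong\sum_{\sigma:[\Theta,\Gamma]_f}\prod_\Theta A[\sigma]$.

For a shape $S$, the space $YS(\Theta)$ is the set of maps from the shape of $\Theta$ to $S$. This gives part 2, with primality accounting for $\vee$ and $\bot$.

For part 3, use induction on the tope of $\Theta$. If it is prime, the claim is the Yoneda lemma. If it is $\bot$, both sides are points. Otherwise it is $\phi\vee\chi$ with both disjuncts strictly smaller. Both sides are then pullbacks of their values at $\phi$ and $\chi$ over $\phi\wedge\chi$. For $\mathrm{Sec}$, this follows from $\mathsf{rec}_\vee$ and the preservation of pullbacks of displays.

For part 4, extend $Y$ cocontinuously to a functor $Y_!$ on ordinary presheaves of contexts. By Lemma 5.1(4), we have $Y_!P(\Theta)_n=\mathrm{colim}_iP(\Theta.K_i)$. The colimit is filtered, so $Y_!$ preserves finite limits. Thus $YA$ is the pullback of $Y_!\mathrm{Tm}\to Y_!\mathrm{Ty}$ along the map named by $A$. This family is Kan, because every simplex of its base comes from some $Y\Gamma$. ∎

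### 5.2 A Universe with All Restrictions

We use the following result of Shulman [2019, Theorem 5.22 and §8]. Enriched presheaves on a small simplicial category carry the *injective* simplicial model structure, whose cofibrations are the monomorphisms and whose weak equivalences are levelwise. For each sufficiently large inaccessible $\kappa$, there is a fibration $\mathrm{El}$ over an object $U_0$, with $\kappa$-small fibres, of which every fibration with $\kappa$-small fibres is a pullback.

We take $\kappa$ large enough that factorisations preserve $\kappa$-smallness. Families are henceforth $\kappa$-small, and *fibrant* means injectively fibrant. The following facts hold levelwise, and we use them freely.

- Fibrant families are Kan.
- Kan families and acyclic families are closed under $\Sigma$.
- If $X$ and $\sum_XF$ are acyclic and $F$ is Kan, then $F$ is acyclic.

**Lemma 5.3 (Extensions).** *Let $D\subseteq E$ be Kan families, $A$ a fibrant family over $E$, and $a$ a section over $D$. Then the family $\mathrm{Ext}(D\subseteq E,A,a)$ of sections extending $a$ is fibrant. It is acyclic if $A$ is acyclic, or if $D$ and $E$ both are.*

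*Proof.* A lifting problem against a monomorphism $Z\to Z'$ over the base transposes to a lifting problem for $A$ against

$$(Z\times E)\cup(Z'\times D)\to Z'\times E,$$

where the products are over the base. This is a monomorphism. By right properness of simplicial sets, it is a weak equivalence whenever $Z\to Z'$ is. It is always a weak equivalence if $D$ and $E$ are acyclic. Finally, an acyclic fibrant $A$ lifts against every monomorphism. ∎

We record a consequence. Suppose $K$ is acyclic, $B$ is Kan, and $F(k,b)$ is fibrant. Then

$$\textstyle\sum_{b:B}F(k,b)\text{ acyclic for all }k\quad\Longrightarrow\quad\sum_{b:B}\prod_{k:K}F(k,b)\text{ acyclic}.\tag{3}$$

Indeed, $K$ is internally inhabited and acyclicity is a proposition, so we may pick $k_0\in K$. Evaluation at $k_0$ has acyclic fibres, by Lemma 5.3 for $\{k_0\}\subseteq K$.

**The universe.** Call a proposition admissible if it is Kan, that is, levelwise complemented. Topes are admissible, and admissible propositions are closed under $\vee$. Call a pair of subsets of a cube admissible if both are pointwise admissible.

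Let $U$ consist of triples $(A\in U_0,\ \phi\text{ admissible},\ a:\phi\to\mathrm{El}\,A)$, decoded as in §4.2. The decoding is fibrant by Lemma 5.3. Merging restrictions defines $\mathrm{Res}$.

The operations $1$, $\Sigma$, and $\mathrm{Ext}$ are obtained by classifying their generic instances in $U_0\subseteq U$, following Voevodsky [Kapulkin and Lumsdaine 2021a]. In the generic instance of $\mathrm{Ext}$, we let $D$ and $E$ range over the Kan families in a Hofmann–Streicher universe. Taking $D$ empty gives $\Pi$ over any Kan family.

Over the subobject of acyclic types in $U$, the decoding is a trivial fibration. We fix a section, $\mathsf{centre}$.

Let $\mathbb I$ be the nerve of the free isomorphism, and define $a=_Ab$ as $\mathrm{Ext}(\{0,1\}\subseteq\mathbb I,A,[a,b])$. The singleton $\mathrm{Sing}(a)=\sum_b(a=b)$ is an extension along $\{0\}\subseteq\mathbb I$, hence acyclic. Define

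$$\mathsf J(C,d)=\mathsf{centre}\ \mathrm{Ext}\big(\{(a,\mathsf{refl})\}\subseteq\mathrm{Sing}(a),\,C,\,d\big).$$

The computation rule holds strictly.

An element of $\mathsf{isContr}(A)$ contracts the fibres of $A$, so $A$ is acyclic. Conversely, if $A$ is acyclic then so is $\mathsf{isContr}(A)$, by Lemma 5.3. By the same lemma, the conclusion of either scheme is acyclic under its hypothesis. We interpret the schemes by $\mathsf{centre}$.

Since all topes are admissible, every raw type evaluates only to supported codes. Hence Proposition 4.3 applies to *all* $\mathrm{dRzk}^+$ derivations, once the parameters are interpreted.

### 5.3 The Glued Model

A glued context determines a syntactic context $\Gamma$, a context $\Gamma'$ of the model given by $U$, and an object $\Gamma^R$ over both $Y\Gamma$ and $\Gamma'$. For a shape $S$ with no variables, all three objects of $\mathcal E$ are $YS$.

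**Definition 5.4 (Glued types).** A glued type consists of a syntactic type $A$, a type $A':\Gamma'\to U$, and a relation $R_A:YA\to A'\to U$ over $\Gamma^R$, subject to two conditions:

- **(L)** $\sum_{x'}R_A(x,x')$ is acyclic for every $x$;
- **(R)** $\sum_xR_A(x,x')$ is acyclic for every $x'$.

A glued term consists of terms $a$ and $a'$ and a section $a^R$ of $R_A(Ya,a')$. Extending a context extends $\Gamma^R$ by $\sum_{x,x'}R_A(x,x')$.

By induction, $\Gamma^R\to Y\Gamma$ is a trivial fibration and $\Gamma^R\to\Gamma'$ is acyclic. The next lemma gives condition (R) for function and extension types.

**Lemma 5.5 (Sections).** *Let $N\to Y(\Theta.B)$ be a fibration such that $N\to Y\Theta$ is acyclic. Let $S(\Theta)$ be the space of sections of $N\to Y\Theta$. Then $S(\Theta)$ is contractible, and every restriction $S(\Theta)\to S(\Theta|\phi)$ is a trivial Kan fibration.*

*Proof.* The model structure is simplicial. So by Lemma 5.2(3),

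$$S(\Theta)\to S(\Theta|\phi)\times_{\mathrm{Sec}(\Theta|\phi,B)}\mathrm{Sec}(\Theta,B)$$

is a Kan fibration. Composing with a pullback of (2) shows that restriction is a Kan fibration.

For contractibility, use induction on the tope. For prime $\Theta$, the space $S(\Theta)$ is a fibre of $N(\Theta)\to Y\Theta(\Theta)$. For $\bot$ it is a point. For a proper disjunction it is a pullback of contractible spaces along Kan fibrations. ∎

**Proposition 5.6.** *Glued types and terms form a model of $\mathrm{RSTT}^+$, for a suitable interpretation of the parameters in $U$. Both projections are morphisms of models.*

*Proof.* The projections determine the first two components of each former, so we give the third. Each is an internal construction applied to data natural in the context, by Lemma 5.2(4). Hence each commutes strictly with substitution.

*Unit, $\Sigma$, and tope eliminators.* Take $R_1=1$, and relate pairs by $\sum_{r:R_A}R_B$. Conditions (L) and (R) follow from closure under $\Sigma$. Along a tope cover, maps into $U$ and sections glue, and acyclicity is local.

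*Functions.* Using $Y$ of syntactic application, put

$$\textstyle R(f,f')=\prod_{x,\,x',\,r:R_A(x,x')}R_B(fx,f'x').$$

Abstraction, application, $\beta$, and $\eta$ are those of $\mathcal E$. For (L), rewrite $\sum_{f'}R(f,f')$ as

$$\textstyle\prod_{x'}\sum_{y'}\prod_{(x,r)}R_B(fx,y').$$

The inner sum is acyclic by (3), using (R) for $A$ and (L) for $B$. It is also fibrant, so the product is acyclic by Lemma 5.3.

For (R), fix $f'$ and put $N(x,y)=\prod_{(x',r)}R_B(y,f'x')$. This is fibrant, and $\sum_yN(x,y)$ is acyclic by (3). We must show that the Kan family $\sum_f\prod_xN(x,fx)$ is acyclic.

A vertex of its base is a map from some $Y\Theta$, and we pull everything back along it. By Lemma 5.2 and $\prod_\Theta\prod_AB\cong\prod_{\Theta.A}B$, the component $f$ ranges at this vertex over the sections of $YB$ over $Y(\Theta.A)$. So the whole fibre is the space $S(\Theta.A)$ of Lemma 5.5, which is contractible.

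*Extension types.* For a glued boundary $(a,a',a^R)$, put

$$R(f,f')=\mathrm{Ext}\big(\phi\subseteq\psi,\ t\mapsto R_A(ft,f't),\ a^R\big).$$

The term formers and equations are again those of $\mathcal E$. The type $\sum_{f'}R(f,f')$ is an extension type for the acyclic fibrant family $\sum_{x'}R_A(ft,x')$, which gives (L).

For (R), put $N(t,x)=R_A(x,f't)$. At a vertex, the fibre of $\sum_fR(f,f')$ is the fibre of $S(\Theta\times\psi)\to S(\Theta\times\phi)$ over $(a,a^R)$. It is contractible by Lemma 5.5.

*Identity types.* Fix $(a,a',a^R)$. The fibres of $Y\mathrm{Sing}(a)$ have the form $G(\prod_\Theta\mathrm{Sing}(a))$. These are contractible by the two schemes and Lemma 5.1(2). This is where the proof needs extensionality in RSTT.

It follows that $K=Y\mathrm{Sing}(a)\times\mathrm{Sing}(a')$ is acyclic. Let $k_0\in K$ be the pair of reflexivities. By Lemma 5.3, the type

$$W=\mathrm{Ext}\big(\{k_0\}\subseteq K,\ (b,p,b',p')\mapsto R_A(b,b'),\ a^R\big)$$

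is fibrant and acyclic. For $r:R_A(b,b')$, define

$$\textstyle R_=(p,p')=\sum_{w:W}\big(w(b,p,b',p')=r\big),\qquad \mathsf{refl}^R=(\mathsf{centre}\,W,\mathsf{refl}).$$

The total family $Z=\sum_K\sum_rR_=$ is a sum of singletons over $K\times W$, so it is acyclic. It projects to

$$\textstyle\sum_{(b,p)}\sum_{b'}R_A(b,b')\qquad\text{and}\qquad\sum_{(b',p')}\sum_bR_A(b,b').$$

Both are acyclic, by (L) and (R) for $A$. The fibres $\sum_{p'}R_=$ and $\sum_pR_=$ are Kan, so they are acyclic too. These are (L) and (R) for the identity type.

For a glued motive $C$ and base case $(d,d',d^R)$, the family $R_C(\mathsf Jd,\mathsf Jd')$ over $Z$ has the element $d^R$ at the reflexivity point. Its extensions to $Z$ form an acyclic fibrant type. Its centre defines $\mathsf J^R$, with a strict computation rule.

*Schemes.* Let $T$ be the conclusion of an instance, and let $e$ and $e'$ be its two interpretations. Both $T'$ and $\sum_{x'}R_T(e,x')$ are acyclic. Hence so is $R_T(e,e')$, and we take its centre.

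*Parameters.* We interpret these in order. Corollary 4.4, applied to the earlier parameters, provides a glued version of the next declaration.

For a type family $B$ over $\Gamma$, let $E$ be the pullback of $YB$ to $\Gamma^R$. Factor $E\to\Gamma'$ as a trivial cofibration $E\to B'$ followed by a fibration. Then factor $E\to E\times_{\Gamma'}B'$ in the same way, through an object $R_B$. Classify both fibrations in $U$.

The maps from $R_B$ to $E$ and to $\Gamma^R\times_{\Gamma'}B'$ are Kan. They are weak equivalences by two-out-of-three, since $\Gamma^R\times_{\Gamma'}B'\to B'$ is acyclic. This gives (L) and (R).

For a term parameter $v:A$, condition (L) gives a section of $\sum_{x'}R_A(Yv,x')$ over $\Gamma^R$. The map $\Gamma^R\to\Gamma'$ is a weak equivalence of cofibrant objects and $A'$ is fibrant. So the first component of this section is fibrewise homotopic to the pullback of a section $v'$ of $A'$. Lifting the homotopy through the fibration $R_A$ gives $v^R$. ∎

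*Proof of Theorem 3.1.* By Corollary 4.4 and Proposition 5.6, the judgement $\Gamma\vdash T$ has a glued interpretation. By uniqueness, its first component is $\Gamma\vdash T$ itself. For the same reason, its second component $\Gamma'\vdash T'$ is the interpretation of $\tau\Gamma\vdash\tau T$ in $U$.

Proposition 4.3 turns the given derivation into a section $m$ of $T'$. Choose a section of the trivial fibration $\Gamma^R\to Y\Gamma$, and pull $R_T(-,m)$ back along it. The result is a fibration $N\to Y(\Gamma.T)$, and $N\to Y\Gamma$ is acyclic by (R).

By Lemma 5.5, the space $S(\Gamma)$ has a vertex. Its image is a vertex of $\mathrm{Sec}(\Gamma,T)$. By Lemma 5.1(3), this is an $\mathrm{RSTT}^+$ term of $T$ in $\Gamma$. ∎

## 6 A Countermodel without Extensionality

In this section, we build a model of RSTT in which $\mathsf{Str}$ is empty. Its terms are simply typed $\lambda$-terms that cannot inspect points. Its types are Kripke predicates on such terms.

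### 6.1 Worlds and Pretypes

A *world* $\omega$ is a finite directed graph. Its *letters* are its edges and one extra letter $c$. Regard a vertex as its own source and target. A *word from $u$ to $v$* is a string $e_1\cdots e_n$ of letters such that neighbours in $u,e_1,\dots,e_n,v$ match, target to source, unless one of them is $c$. Thus $c$ joins any two vertices, and the empty word joins only equal ones.

A morphism of worlds sends vertices to vertices and edges to words with the corresponding endpoints. It acts on strings by substitution, fixing $c$, and it preserves words. An *extension* $\omega\subseteq\omega'$ adds *new* vertices and edges. Extensions and their retractions can be pushed out along any morphism.

Consider the simply typed $\lambda$-calculus with $1,\times,\to$, a base type $X$, a constant $o:X$, and a constant $X\to X$ for each letter. Let $\Lambda_\sigma(\omega)$ be the set of its closed terms of type $\sigma$, modulo $\beta\eta$. By normalisation for this calculus, $\Lambda_X(\omega)$ is the set of strings, applied to $o$ from left to right.

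Interpret $I$ as the set $V$ of vertices, and $\mathbb 2$ as $\{0<1\}$. Fixing the $\mathbb 2$-coordinates splits a shape into finitely many *blocks*. These are subfunctors of $V^n$ defined by satisfiable positive formulas in equality. Every block contains all constant tuples.

We define the model block by block. An extension type over several blocks is the product of the extension types over each.

A context over a block $S$ is a subfunctor $\Gamma\subseteq S\times\Lambda_{\sigma_1}\times\dots\times\Lambda_{\sigma_k}$. A *pretype* $B$ over it consists of:

- a *skeleton*, which is a simple type $\sigma$ with some occurrences of $X$ labelled by maps $\ell:S\to V$ natural in $V$;
- subsets $B(\gamma)\subseteq\Lambda_\sigma(\omega)$, for $\gamma\in\Gamma(\omega)$, preserved by morphisms of worlds.

A term of $B$ is a $\beta\eta$-class of terms in $k$ variables, with constants $o$ and $c$ only, that sends each $\gamma$ into $B(\gamma)$. Two blocks covering $S$ always overlap, so pretypes and terms glue uniquely.

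For $\gamma\in\Gamma(\omega)$, let $\sim$ be the equivalence relation on $B(\gamma)$ generated by $\theta_0b\sim\theta_1b$. Here $\theta_0,\theta_1$ are retractions of an extension $\omega\subseteq\omega'$, and $b$ belongs to $B(\gamma)$ at $\omega'$. By pushout, morphisms of worlds preserve $\sim$. Moreover,

$$b\sim\theta_0b\quad\text{at }\omega'.\tag{4}$$

To see this, take the second copy of $b$ in $\omega'+_\omega\omega'$, and retract that copy by the identity or by $\theta_0$.

The formers are interpreted as follows.

- $X(\ell)$ has skeleton $X$ labelled $\ell$. It contains the strings $w$ such that $cw$ is a word ending at $\ell(\gamma)$.
- $1$ and $\Sigma$ are pointwise. The pretype $\prod_AB$ contains the $g$ such that $(hg)a\in B(h\gamma,a)$ for every morphism $h$ and every $a\in A(h\gamma)$.
- $a=_Ab$ has skeleton $1$, and is inhabited when $a(\gamma)\sim b(\gamma)$.
- $\forall_\psi B$ contains the $b$ such that $hb\in B(h\gamma,s)$ for every $h$ and every $s\in\psi$. Its skeleton is that of $B$, keeping only the labels that factor through $S$.
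- $\langle\prod_\psi B\mid\phi\mapsto a\rangle$ is $\forall_\psi B$ if $\phi$ is empty, with abstraction and application acting as the identity. Otherwise it has skeleton $1$ and is inhabited when $a(\gamma)\in(\forall_\psi B)(\gamma)$. Application then returns $a$.

In the last case, a section that agrees with $a$ on $\phi$ is the same simply typed term as $a$. This validates introduction and $\beta$. The boundary rule and $\eta$ are immediate.

Every label $\ell:S\times\psi\to V$ factors through exactly one of $S$ and $\psi$. To see this, evaluate it at the constant tuples $(\bar0,\bar1)$, and suppose the result is $0$. By naturality, on tuples $(\rho,s)$ with disjoint entries it returns an entry of $\rho$. This entry is unchanged when $s$ is collapsed to a constant tuple. Every tuple is the image of a disjoint one, so $\ell$ factors through $S$. The other case is symmetric. In particular, $\forall_\phi B$ and $\forall_\psi B$ have the same skeleton for blocks $\phi\subseteq\psi$.

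### 6.2 Types and the Refutation

A *cylinder* $P$ is an extension $\omega\subseteq\omega'$ with two retractions $\theta_0,\theta_1$ and, for each vertex $v$, words $k_v:\theta_0v\to\theta_1v$ and $l_v:\theta_1v\to\theta_0v$. These words must be empty for $v\in\omega$. Any two retractions underlie a cylinder, by using $c$ at new vertices. Reversing $P$ swaps the retractions and swaps $k$ with $l$.

For $\gamma\in\Gamma(\omega')$, define a term $\mathsf{coe}^P=\mathsf{coe}(k,l)$ by recursion on a skeleton. It is $k_{\ell(\gamma)}$ at $X$ labelled $\ell$. It is the identity at $1$ and at unlabelled $X$, and is componentwise at products. At function types it sends $g$ to $\mathsf{coe}(k,l)\circ g\circ\mathsf{coe}(l,k)$.

**Definition 6.1 (Types).** A *type* is a pretype $B$ with two properties.

- **Transport.** For every cylinder $P$ and every $\gamma\in\Gamma(\omega')$, the term $\mathsf{coe}^P$ maps $B(\theta_0\gamma)$ into $B(\theta_1\gamma)$.
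- **Mixing.** Let $\omega_1,\omega_2$ be extensions of $\omega$, with pushout $\omega_{12}$. Let $\theta$ retract $\omega_1$ onto $\omega$, and let $q$ identify all new vertices of $\omega_2$. Both act on $\omega_{12}$. If $\gamma\in\Gamma(\omega_2)$ and $b\in\Lambda_\sigma(\omega_{12})$ satisfy $\theta b\in B(\gamma)$ and $qb\in B(q\gamma)$, then $b\in B(\gamma)$ at $\omega_{12}$.

Both properties concern one $\gamma$ at a time, so they survive substitution and gluing. If the points of $\gamma\in\Gamma(\omega')$ lie in $\omega$, then $\mathsf{coe}^P$ is the identity, and transport in both directions gives

$$B(\theta_0\gamma)=B(\theta_1\gamma).\tag{5}$$

**Lemma 6.2.** *Each $X(\ell)$ is a type, and types are closed under all the formers of §6.1.*

The proof is in Appendix C.

*Proof of Theorem 3.4.* We first interpret $\mathsf J$ by returning its base case. Suppose $a(\gamma)\sim\theta_0b$, where $b\in A(\gamma)$ at an extension $\omega'$. By (4), the triple $(\gamma,b,\star)$ belongs to the context of the motive at $\omega'$. By (5), the motive takes the same value at $\theta_0b$ and $\theta_1b$. It is therefore constant on the class of $a(\gamma)$. So $\mathsf J$ is well typed, computes strictly, and commutes with substitution. We have a model of RSTT.

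The letter $c$ is a term of $\forall_{(s,t)}(X(s)\to X(t))$. Given a vertex $t$, adjoin a loop $e$ at $t$. Then $e$ belongs to $X(t)\to X(t)$, and the retractions $e\mapsto c$ and $e\mapsto\text{empty word}$ show that $c\sim\mathrm{id}$ there. So both hypotheses of $\mathsf{Str}$ are inhabited.

By Corollary 4.4, an RSTT inhabitant of $\mathsf{Str}$ would now imply that the identity maps $X(s)$ into $X(t)$ in every world. But take two vertices $s\ne t$ and a loop $e$ at $s$. The string $e$ lies in $X(s)$ and not in $X(t)$. Together with Example 2.1, this proves the theorem. ∎

## 7 Related Work

*Extension Types.* The closest work is that of Kudasov et al. [2026], to whom the calculus dRzk, the translation, and the conjecture are due. Riehl and Shulman [2017, Proposition 4.10] derive homotopy extension from relative function extensionality. This handles a single example such as $\mathsf{Str}$. Interpreting dRzk also requires extension along ambient topes, strictly stably under substitution, and §5 supplies this. Kraus [2026] defines extension types, including proposition-indexed ones, in two-level type theory, assuming that the relevant inclusions are cofibrations. Lemma 5.3 is a semantic counterpart of that description.

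*Subtyping in Dependent Type Theories.* Laurent et al. [2024] relate subsumptive and coercive subtyping for Martin-Löf type theory. Our treatment adapts an idea from Howe's [1996] set-theoretic semantics of Nuprl: an untyped term has many mutually consistent meanings, and at most one in each type.

*Homotopical Semantics.* Kapulkin and Szumiło [2019] and Cherradi [2025] embed tribes in simplicial presheaves. Lemma 5.1 is a simplicial resolution in the style of Dwyer and Kan [1980]. The model of §5.3 combines gluing [Kaposi et al. 2019] with spans of equivalences [Kapulkin and Lumsdaine 2021b].

*Intensional Models.* Refining a type-independent layer of terms by predicates follows the modified realizability models of Streicher [1993]. The lifting arguments of Appendix C imitate coercion in Cartesian cubical type theory [Angiuli et al. 2021]. The distinction between weak and strict coercion on the diagonal appears in Cavallo et al. [2020].

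## 8 Conclusion and Future Work

We have shown that universe-free dRzk is conservative over RSTT for all derivations when both have the two extensionality schemes. Without the schemes, conservativity holds for tame derivations and fails in general.

Several questions remain open. Our counterexample uses an abstract cube, and we do not know of one that uses only $\mathbb 2$. The proof of Theorem 3.1 gives no useful bound on the size of the recovered term. Finally, the recursion on codes in §4 does not cover universes, so a version of the theorem with universes needs a further argument.

## A Soundness of Evaluation

*Proof of Proposition 4.3.* We use induction on the derivation, in the internal language. By Lemma 4.2 and (1), a term has at most one value with a given code. So values that exist pointwise assemble into functions, by unique choice. The same holds for codes and coercions.

*Structural and Martin-Löf rules.* Formation, introduction, and elimination are the clauses of evaluation. Lemma 4.2(2) supplies the codes of substituted types. It also validates substitution, including substitution of equal terms or equal points. For each $\beta$- or $\eta$-rule, the two sides evaluate to the two sides of the corresponding equation in $\mathcal S$ or in the universe. For a congruence, the arguments on both sides have common codes and values. Shape functions are treated in the same way.

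*Topes.* No environment satisfies a contradictory context. For $\mathsf{rec}_\vee$, reason by cases on the entailed disjunction. The agreement premise ensures that the result of one branch is also a result of the other wherever both topes hold. The equations for $\mathsf{rec}_\vee$, and case splits on equality or subtyping, follow by the same case analysis.

*Restrictions.* Values with the same head and element are related by $\sqsupseteq$. In the introduction rule, the boundary premise says that the element lies in the restricted decoding. The computation rule is the defining property of that decoding. Restriction by $\bot$ leaves a code unchanged. These observations also validate $A[\phi\mapsto a]<:A$ and $A<:A[\bot\mapsto\mathsf{rec}_\bot]$.

For $A[\phi\mapsto a]<:B[\psi\mapsto b]$, take an element $x$ of the source and let $y$ be its coercion to $\mathbf B$. Under $\psi$, the premises give $b\Downarrow(\mathbf A,x)$, and hence $b\Downarrow(\mathbf B,y)$. By uniqueness, $y$ satisfies the target boundary.

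*Subsumption.* This is closure under $\sqsupseteq$. Conversion and transitivity hold because $\le$ is a preorder.

*Variance.* Consider $\prod_AB<:\prod_{A'}B'$. Given $a'$ with code $\mathbf A'$, let $a$ be its coercion to $\mathbf A$. Since $a\approx a'$, Lemma 4.2 shows that $B$ has the same code under either assignment. So for a function $f$ of the source, the second premise lets us define $f'a'$ as the coercion of $fa$.

Suppose $f\approx g$ for a value $g$ with head $\Pi$. If $a'\approx d$, then $a\approx d$. Hence $fa\approx gd$, and hence $f'a'\approx gd$. So $f'\approx g$. Values with other heads are consistent with $f'$ by definition. Thus $f\sqsupseteq f'$.

For shape functions, restrict the domain and coerce pointwise. For $\Sigma$, coerce both components, again using Lemma 4.2 to identify the code of the second. In both cases $\sqsupseteq$ follows from Definition 4.1. ∎

## B Construction of the Spaces of Terms

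*Proof of Lemma 5.1.* Let $\mathcal F$ be the category of functors $\mathcal T\to\mathsf{Set}$ that preserve the terminal object and pullbacks of displays. It is locally finitely presentable, with pointwise limits and filtered colimits. The representables $h^X=\mathcal T(X,-)$ are finitely presentable, $h^1$ is initial, and $h$ turns pullbacks of displays into pushouts.

For $x\in F(X)$, write $F(B(x))$ for the fibre of $F(\sum_XB)\to F(X)$. Derivable dependent terms act on these fibres, naturally in $F$.

A map $F\to F'$ *lifts* a display $E\to X$ if $F(E)\to F(X)\times_{F'(X)}F'(E)$ is surjective. Call $F$ *grounded* if for each $x\in F(X)$ there is a closed term $x_0$ such that $F(x_0=x)$ is nonempty. We need three facts.

**(a)** *If $f:F\to F'$ lifts all displays and $F'$ is grounded, then $F$ is grounded.* Given $x$, lift a path from a closed term to $fx$.

**(b)** *If $f$ lifts trivial displays and both $F$ and $F'$ are grounded, then $f$ lifts all displays.* Take $x\in F(X)$ and $y'\in F'(B(fx))$. Choose a closed $x_0$ and $p\in F(x_0=x)$. Transport $y'$ backwards along $fp$, and connect the result in $F'$ to a closed term $y_0:B(x_0)$. Let $y\in F(B(x))$ be the transport of $y_0$ along $p$.

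Path algebra gives $q\in F'(fy=y')$. The singleton $\sum_{z:B(x)}(y=z)$ is a trivial display over $\sum_XB$. Lifting $(y',q)$ through it gives $z\in F(B(x))$ with $fz=y'$.

**(c)** *Suppose $F$ is obtained from $h^1$ by a transfinite composite of pushouts of maps $h^X\to h^E$, for trivial displays $E\to X$. Then $F$ is a filtered colimit of functors $h^K$ with $K$ contractible, and $F$ is grounded.*

Such filtered colimits are closed under filtered colimits, because the $h^K$ are finitely presentable. At a pushout step, the attaching map factors through some $h^{K_i}$. The pushout is then the colimit of the $h^{K_j\times_XE}$ over $i\to j$, and each $K_j\times_XE$ is contractible. Finally, $h^K$ is grounded, since a function on $K$ is pointwise equal to its value at the centre. Groundedness passes to filtered colimits.

*The construction.* Apply the small object argument in simplicial objects of $\mathcal F$, to the map from the constant object $h^1$ to the terminal object. As generators, take the pushout-products of $\partial\Delta^n\to\Delta^n$, for $n\ge1$, with $h^X\to h^E$, for trivial displays. Call the resulting cell complex $G$, and regard it as a functor $\mathcal T\to\mathsf{sSet}$. Part 1 of the lemma holds by construction.

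In degree $m$, a generator attaches one copy of $h^X\to h^E$ for each surjection $[m]\to[n]$. So $G_0=h^1$, which is part 3. Fact (c) applies to every $G_m$, which gives part 4 and shows that $G_m$ is grounded.

For a trivial display, the map $G(E)\to G(X)$ lifts against $\partial\Delta^n\to\Delta^n$. For $n\ge1$ this holds by construction. For $n=0$ it holds because the display has a section. So the map is a trivial Kan fibration.

It remains to treat arbitrary displays. For a simplicial set $L$, put $G^L=\mathsf{sSet}(L,G(-))\in\mathcal F$. We have shown that $G^{L'}\to G^L$ lifts trivial displays whenever $L\subseteq L'$. We prove by induction on $n\ge1$ that $G_n\to G^{\Lambda^n_k}$ lifts all displays.

The horn $\Lambda^n_k$ is built from its vertex $k$ by filling horns of dimension less than $n$. So by induction, $G^{\Lambda^n_k}\to G_0$ lifts all displays. By (a), the functor $G^{\Lambda^n_k}$ is grounded, and (b) completes the step. This is the horn-lifting property required for part 2. ∎

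## C Closure Properties of the Countermodel

We first derive two consequences of transport for a pretype $B$, a cylinder $P$, and $\gamma\in\Gamma(\omega')$.

For each new vertex $v$, adjoin edges $m_v:\theta_0v\to v$ and $n_v:v\to\theta_0v$, and call the resulting world $\omega''$. At old vertices, let $m_v$ and $n_v$ be empty. Extend $\theta_0$ by sending the added edges to empty words. Extend $\theta_1$ by sending them to $k_v$ and $l_v$. This enlarges the cylinder without changing $\mathsf{coe}^P$.

The extension $\omega''\subseteq\omega''+_\omega\omega'$ carries a cylinder with words $m,n$, whose retractions act on the second summand by $\theta_0$ and by inclusion. Transport along it and along its reverse gives maps at $\omega''$,

$$\mathsf{coe}(m,n):B(\theta_0\gamma)\to B(\gamma),\qquad\mathsf{coe}(n,m):B(\gamma)\to B(\theta_0\gamma).$$

The first map, and the second map constructed for the reverse of $P$, give the following.

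- **Lifting.** After adding edges, each $b\in B(\theta_0\gamma)$ has a lift $\tilde b\in B(\gamma)$ with $\theta_0\tilde b=b$ and $\theta_1\tilde b=\mathsf{coe}^Pb$.
- **Comparison.** Each $b\in B(\gamma)$ satisfies $\mathsf{coe}^P(\theta_0b)\sim\theta_1b$ in $B(\theta_1\gamma)$.

Cylinders push out, so $\mathsf{coe}^P$ has the transport property in every later world. In particular, it preserves $\sim$.

*Proof of Lemma 6.2.* We treat each former in turn. When transport requires testing in a later world, we first push the cylinder out to that world.

*The type $X(\ell)$.* Transport is concatenation of words. For mixing, suppose $b$ has a mismatch. That is, some edge with target $v$ is followed by an edge with source $v'\ne v$, or ends the string while $\ell(\gamma)=v'\ne v$.

The map $q$ removes this mismatch, so $v$ and $v'$ are new vertices of $\omega_2$. The edges involved therefore belong to $\omega_2$, and $\theta$ fixes them. So the mismatch persists in $\theta b$, a contradiction.

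*The type $\sum_AB$.* For transport of $(a,b)$, lift $a$ to $\tilde a$ and use transport for $B$ at $(\gamma,\tilde a)$.

For mixing, first obtain $a\in A(\gamma)$ from mixing for $A$. By (4) and (5), we have $B(\gamma,a)=B(\gamma,\theta a)$ at $\omega_{12}$ and in all later worlds. Now use mixing for $B$ at $(\gamma,\theta a)$, which lives in $\omega_2$.

*The type $\prod_AB$.* For transport of $g$, take $a\in A(\theta_1\gamma)$ and lift it along the reverse of $P$. This gives $\tilde a$ with $\theta_1\tilde a=a$ and $\theta_0\tilde a=\mathsf{coe}(l,k)\,a$. Transport for $B$ at $(\gamma,\tilde a)$ sends $g(\theta_0\tilde a)$ into $B(\theta_1\gamma,a)$, as required.

For mixing, take $h:\omega_{12}\to\mu$ and $a\in A(h\gamma)$. Push $\omega_1,\omega_2,\omega_{12}$ out along $\omega\to\mu$, obtaining $\mu_1,\mu_2,\mu_{12}$. Then $h$ factors through a retraction $r:\mu_{12}\to\mu$.

Lifting along $r$ gives $\tilde a\in A(\gamma)$ with $r\tilde a=a$, after adding edges but no vertices to $\mu_2$. The term $g\tilde a$ satisfies both hypotheses of mixing for $B$ at $(\gamma,\tilde a)$. So it lies in $B(\gamma,\tilde a)$, and applying $r$ gives $(hg)a\in B(h\gamma,a)$.

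*The type $\forall_\psi B$.* Argue as for $\Pi$, with a tuple $s$ of the base world in place of both $a$ and $\tilde a$. The labels dropped from the skeleton take values among the entries of $s$. Their words are empty, so the two skeletons give the same $\mathsf{coe}^P$.

*Identity types.* Mixing holds for every pretype with skeleton $1$, since then $b=\theta b$. For transport, suppose $\theta_0a\sim\theta_0b$. Comparison gives

$$\theta_1a\sim\mathsf{coe}^P(\theta_0a)\sim\mathsf{coe}^P(\theta_0b)\sim\theta_1b.$$

*Extension types with nonempty $\phi$.* The skeleton is $1$, so only transport remains. We claim that $(\forall_\psi B)(\delta)$ is a union of $\sim$-classes of $(\forall_\phi B)(\delta)$, for each $\delta\in\Gamma(\omega)$.

Let $b\in(\forall_\phi B)(\delta)$ at an extension $\omega_1$, and suppose $\theta b\in(\forall_\psi B)(\delta)$ for some retraction $\theta$. It suffices to show that $b\in(\forall_\psi B)(\delta)$ at $\omega_1$, since every other retraction preserves this. So take $h:\omega_1\to\mu$ and $s\in\psi(\mu)$.

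Form $\omega_2$ by adding to $\omega$ one vertex for each distinct entry of $s$. The corresponding tuple $s'$ has the same equalities as $s$. It therefore satisfies $\psi$, because $\psi$ mentions only the bound point. The tuple $qs'$ is constant, so it satisfies $\phi$. Hence

$$\theta b\in B(\delta,s')\qquad\text{and}\qquad qb\in B(\delta,qs').$$

Mixing gives $b\in B(\delta,s')$ at $\omega_{12}$. Mapping to $\mu$ by $h$ and $s'\mapsto s$ gives $hb\in B(h\delta,s)$, which proves the claim.

Now let $a$ be the value of the boundary at $\gamma$, and suppose $\theta_0a\in(\forall_\psi B)(\theta_0\gamma)$. Transport for $\forall_\psi B$ puts $\mathsf{coe}^P(\theta_0a)$ in $(\forall_\psi B)(\theta_1\gamma)$. The type $\forall_\phi B$ has the same skeleton, and comparison there gives $\mathsf{coe}^P(\theta_0a)\sim\theta_1a$. By the claim, $\theta_1a\in(\forall_\psi B)(\theta_1\gamma)$. This is transport for the extension type. ∎
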